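# Trained centers and selected centers in kernel methods of bounded complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimization of a regularized empirical error over linear combinations of $n$ kernel functions with freely adjustable centers is studied for arbitrary inputs and noisy outputs. For a class of rough kernels, which contains the Laplace kernel and the Matérn kernels of smoothness below one, the speed of convergence to the unrestricted minimum is determined up to constant factors in the error and in $n$. Once $n$ exceeds a threshold given by the bias and the variance of the unrestricted solution, the expected gap is $\sigma^2/(\gamma m^2)$ times a tail sum of the eigenvalues of the Gram matrix. Here $\sigma^2$ is the noise variance, $\gamma$ the regularization parameter and $m$ the sample size. This accuracy is attained by centers selected among the inputs before the outputs are seen. For the Laplace kernel, $96n$ such centers have at most $34$ times the expected gap of the globally optimal network with $n$ trained centers, for every set of inputs in every dimension. No such comparison holds for the Gaussian kernel or for Matérn kernels of smoothness at least one.

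**Keywords:** regularization, model complexity, radial-basis-function networks, Nyström method, Laplace kernel, dimension-independent lower bounds

## 1 Introduction

A kernel model built from examples $(x_1,y_1),\dots,(x_m,y_m)$ has two kinds of parameters: the centers of its units and their output weights. When an empirical error is regularized by the squared norm of a reproducing kernel Hilbert space (RKHS), the Representer Theorem [10] settles the choice of centers. One unit is placed at each input, and only the weights remain to be computed.

When only $n<m$ units can be afforded, the theorem no longer says where to put them, and two practices have developed. In the first, centers are *selected* among the inputs, usually without looking at the outputs, as in the Nyström method [1, 2, 16]. In the second, they are *trained* together with the weights. This is done in radial-basis-function networks [15], in reduced-set methods [5, 19], and in sparse Gaussian processes with optimized inducing points [21, 22]. Training is a nonconvex problem, but in $\mathbb R^d$ it provides $n(d+1)$ adjustable parameters instead of $n$. One would expect it to be far more accurate when $d$ is large.

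Kůrková and Sanguineti [11] asked how fast the infimum of the regularized empirical error over networks with $n$ trained centers approaches the unrestricted minimum. From the Maurey–Jones–Barron theorem they obtained dimension-independent upper bounds involving the sample size, the regularization parameter and the extreme eigenvalues of the Gram matrix. Their bounds leave open what the true speed is for given inputs, and whether training the centers improves it.

Upper bounds for selected centers are now well understood in terms of the spectrum [1, 2, 6, 7, 16]. Lower bounds for trained centers are harder, because the span of the units depends on the outputs and linear widths do not apply. The lower bounds of Burt, Rasmussen and van der Wilk [6] concern a Kullback–Leibler divergence, which also charges for errors in the posterior covariance, so they do not bound the error of the fitted function. Arguments that count parameters, as in [13], must allow each center to be worth $d$ linear parameters. Entropy estimates [20] and bump-function constructions [8] treat function classes or regular measures in a fixed dimension. Closest in method is the Schur product technique of Vybíral [23] and of Hinrichs, Krieg, Novak and Vybíral [9], which bounds the errors of quadratures with arbitrary nodes for kernels that are, or dominate, squares of kernels.

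Here we answer both questions for rough kernels and noisy outputs, for all $n$ above a threshold of the size of the effective dimension under the usual tuning. We prove that the expected gap is governed by the tail sum of the eigenvalues of the Gram matrix, and that a constant multiple of $n$ selected centers does as well, up to a constant factor, as the global optimum over $n$ trained ones. Nothing is assumed about the positions of the inputs or the sizes of the weights. The constants do not depend on the dimension or on the width of the kernel. The result is a version of the Representer Theorem that holds under a bound on model complexity. We also show that, in the Matérn and powered exponential families, roughness is necessary.

From [9, 23] we take the observation that for a square kernel $M^2$, a combination of $n$ kernel functions is a matrix of rank at most $n$. The difficulty is to find a square that lies below the given kernel and still retains a fixed fraction of its conditional variance, however small that variance is and however it varies between points. Our main tool, Theorem 4.2, constructs such a square from the Gaussian-process posterior covariance. The upper bounds use the barrier method of Batson, Spielman and Srivastava [3] and are of a known type (cf. [7]); we prove them to obtain explicit constants.

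Section 2 fixes notation and defines rough kernels. Section 3 treats selected centers. Section 4 develops the lower bounds, and Section 5 gives the main theorem, its consequences and its limits. Section 6 discusses the results. The Appendix verifies roughness for standard kernels.

## 2 Regularized learning with rough kernels

A *kernel* on a nonempty set $\Omega$ is a symmetric positive semidefinite function $K:\Omega\times\Omega\to\mathbb R$. It is *normalized* if $K(u,u)=1$ for all $u$. We denote its RKHS by $(\mathcal H_K,\|\cdot\|_K)$ and put $K_u=K(u,\cdot)$ and $G_K=\{K_u:u\in\Omega\}$. For a finitely supported $\eta:\Omega\to\mathbb R$, let
$$K\langle\eta\rangle=\sum_{u,v}\eta(u)\eta(v)K(u,v)=\Big\|\sum_u\eta(u)K_u\Big\|_K^2 .$$
We write $K\preceq K'$ when $K'-K$ is a kernel. Products, powers and functions of kernels are taken pointwise. By Schur's theorem, products of kernels are kernels, and so are convergent power series with nonnegative coefficients in a kernel. Products of matrices are ordinary products, and $\circ$ is the entrywise product.

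Let $1<\beta\le2$. A normalized kernel $H$ is a *$\beta$-snowflake* if $1-(1-H)^\beta$ is a kernel. The name reflects the fact that the $\beta$-th power of the distance $\|H_u-H_v\|_H$ is then again a Hilbert space distance. A kernel $K$ is *rough with constant $\rho$* if, for some $\beta$-snowflake $H$ and some $a,b>0$,
$$aH\preceq K\preceq bH,\qquad \rho=(\beta-1)\,a/b. \tag{2.1}$$
The Laplace kernel $\exp(-\|u-v\|/w)$ is rough with $\rho=1$ on every Hilbert space and for every width $w>0$. This and other examples are proved in the Appendix.

For inputs $x=(x_1,\dots,x_m)\in\Omega^m$, outputs $y\in\mathbb R^m$ and $\gamma>0$, the regularized empirical error is
$$\mathcal E_{\gamma,K}(g)=\frac1m\sum_{i=1}^m(g(x_i)-y_i)^2+\gamma\|g\|_K^2 .$$
Let $g^o$ be its minimizer over $\mathcal H_K$. As the functional is quadratic,
$$\mathcal E_{\gamma,K}(g)-\mathcal E_{\gamma,K}(g^o)=\frac1m\sum_{i=1}^m\big(g(x_i)-g^o(x_i)\big)^2+\gamma\|g-g^o\|_K^2 . \tag{2.2}$$
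Let $\operatorname{span}_nG_K$ be the set of linear combinations of at most $n$ elements of $G_K$. For $S\subseteq\{1,\dots,m\}$, let $V_S=\operatorname{span}\{K_{x_i}:i\in S\}$. We compare the gaps
$$\Delta_n=\inf_{g\in\operatorname{span}_nG_K}\mathcal E_{\gamma,K}(g)-\mathcal E_{\gamma,K}(g^o),\qquad 
\Delta_S=\min_{g\in V_S}\mathcal E_{\gamma,K}(g)-\mathcal E_{\gamma,K}(g^o).$$
In $\Delta_n$, the centers range over all of $\Omega$ and may depend on $y$.

Let $K[x]$ be the Gram matrix, with eigenvalues $\lambda_1\ge\dots\ge\lambda_m\ge0$. Its *tail sums* and its *effective dimension* at level $t>0$ are
$$\tau(n)=\sum_{k>n}\lambda_k,\qquad D_K(t)=\sum_k\frac{\lambda_k}{\lambda_k+t}.$$

**Proposition 2.1.** *Let $K$ be a kernel, $x\in\Omega^m$, and $n$ a positive integer. Then:*

*(i) if $D_K(t)\le n$, then $\tau(n)\le nt$;*

*(ii) if $\tau(n)>0$, then $D_K(\tau(n)/n)\le2n$.*

**Proof.** (i) The numbers $\theta_k=\lambda_k/(\lambda_k+t)$ lie in $[0,1]$ and have sum at most $n$. So $\sum_k\lambda_k\theta_k\le\sum_{k\le n}\lambda_k$, and $\tau(n)\le\sum_k\lambda_k(1-\theta_k)=tD_K(t)$.

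(ii) This follows from $D_K(t)\le n+\tau(n)/t$. □

A random vector $\varepsilon$ is a *standard noise* if its coordinates are independent, with mean $0$, variance $1$ and fourth moment at most $3$. Gaussian noise, uniform noise and random signs qualify. We consider outputs
$$y=f+\sigma\varepsilon, \tag{2.3}$$
where $f\in\mathbb R^m$ is arbitrary, $\sigma>0$, and $\varepsilon$ is a standard noise. The inputs are fixed, and expectations are over the noise. Put
$$\Theta=K[x](K[x]+\gamma mI)^{-1},\qquad \mathcal A=\gamma f^T(K[x]+\gamma mI)^{-1}f,$$
$$n_0=\max\{\operatorname{tr}\Theta^2,\ m\mathcal A/\sigma^2\}. \tag{2.4}$$

The mean variance of $g^o$ at the inputs is $\sigma^2\operatorname{tr}\Theta^2/m$. The number $\mathcal A$ is the minimum of $\mathcal E_{\gamma,K}$ for the noiseless outputs $f$, and it bounds the mean squared bias. So $n_0\ll m$ whenever these two quantities are small compared with $\sigma^2$.

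We always have $\operatorname{tr}\Theta^2\le D_K(\gamma m)$. If $f_i=h(x_i)$ with $h\in\mathcal H_K$, then $\mathcal A\le\gamma\|h\|_K^2$. For a normalized kernel and $\gamma=m^{-1/2}$, this gives $n_0\le\sqrt m\,\max\{1,\|h\|_K^2/\sigma^2\}$.

## 3 The Representer Theorem on a subset of the inputs

The results of this section hold for all kernels. We use the following classical theorem (see [10] and [11, Theorem 3.1]).

**Theorem 3.1 (Representer Theorem).** *Let $K$ be a kernel, $x\in\Omega^m$, $y\in\mathbb R^m$ and $\gamma>0$. Then $g^o=\sum_ic_iK_{x_i}$ with $c=(K[x]+\gamma mI)^{-1}y$. Consequently $\mathcal E_{\gamma,K}(g^o)=\gamma\,y^T(K[x]+\gamma mI)^{-1}y$.*

Let $P_S$ be the Gram matrix of the orthogonal projections of $K_{x_1},\dots,K_{x_m}$ onto $V_S$, and let $Q_S=K[x]-P_S\succeq0$. The space $V_S$ is itself an RKHS, with Gram matrix $P_S$. Hence
$$\Delta_S=y^TB_Sy,\qquad B_S=\gamma\big[(P_S+\gamma mI)^{-1}-(K[x]+\gamma mI)^{-1}\big]. \tag{3.1}$$
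The next proposition selects $S$ by a one-sided form of the barrier argument of [3].

**Proposition 3.2.** *Let $K$ be a kernel, $x\in\Omega^m$, $t>0$, and $N$ a positive integer with $D_K(t)\le N$. From $K[x]$, $t$ and $N$ one can compute, in $O(Nm^3)$ arithmetic operations, a set $S$ of at most $4N$ indices such that:*

*(i) $Q_S\preceq tI$ and $\operatorname{tr}Q_S\le Nt$;*

*(ii) for every $\gamma>0$, $0\preceq B_S\preceq\frac{t}{\gamma m^2}I$;*

*(iii) for every $\gamma>0$ and outputs (2.3), $\mathbb E\Delta_S\le\frac{t}{\gamma m^2}(N\sigma^2+m\mathcal A)$.*

**Proof.** (i) Write $K[x]=F^TF$, where $F$ has columns $\phi_1,\dots,\phi_m$, and put $A=FF^T$. Let $W_S$ be the orthogonal complement of $\{\phi_i:i\in S\}$. If the compression of $tI-sA$ to $W_S$ is positive definite, let $C$ be its inverse, extended by zero, and let $R=F^TCF$. Call $(S,s)$ *admissible* if, in addition, $\operatorname{tr}R\le N$. The pair $(\emptyset,-1)$ is admissible, since for it $\operatorname{tr}R=D_K(t)$.

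Let $(S,s)$ be admissible and $\delta=1/(2N)$. Since $\delta\|C^{1/2}AC^{1/2}\|=\delta\|R\|\le1/2$, the compression of $tI-(s+\delta)A$ to $W_S$ is positive definite. Its inverse $C'$ gives
$$R'=F^TC'F=R(I-\delta R)^{-1}.$$
Thus $R$ and $R'$ commute, $R\preceq R'\preceq2R$, and
$$\operatorname{tr}R'-\operatorname{tr}R=\delta\operatorname{tr}(RR')\le\delta\operatorname{tr}(R'^2).$$
If $R'=0$, then $(S,s+\delta)$ is admissible. Otherwise, since $\operatorname{tr}(R'^2)=\sum_i\|R'e_i\|^2$, some $i$ with $R'_{ii}>0$ satisfies
$$\frac{\|R'e_i\|^2}{R'_{ii}}\ge\frac{\operatorname{tr}(R'^2)}{\operatorname{tr}R'}\ge\delta\operatorname{tr}(R'^2).$$
Adding $i$ to $S$ replaces $C'$ by $C'-C'\phi_i\phi_i^TC'/R'_{ii}$, which lowers $\operatorname{tr}R'$ by $\|R'e_i\|^2/R'_{ii}$. So $(S\cup\{i\},s+\delta)$ is admissible.

After $4N$ steps we reach an admissible pair $(S,1)$. Let $\Pi$ be the orthogonal projection onto $W_S$. Then $\Pi A\Pi\preceq tI$, and $Q_S=F^T\Pi F$ has the same nonzero eigenvalues as $\Pi A\Pi$. Moreover $C\succeq\Pi/t$, so $\operatorname{tr}Q_S\le t\operatorname{tr}R\le Nt$.

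(ii) By (i), $K[x]+\gamma mI\preceq(1+\frac t{\gamma m})(P_S+\gamma mI)$. Inverting gives
$$0\preceq B_S\preceq\frac tm(K[x]+\gamma mI)^{-1}\preceq\frac t{\gamma m^2}I .$$

(iii) The last display gives $f^TB_Sf\le t\mathcal A/(\gamma m)$. The ordered eigenvalues $\lambda_k'$ of $P_S$ satisfy $0\le\lambda'_k\le\lambda_k$, so
$$\operatorname{tr}B_S=\gamma\sum_k\frac{\lambda_k-\lambda'_k}{(\lambda_k+\gamma m)(\lambda'_k+\gamma m)}\le\frac{\operatorname{tr}Q_S}{\gamma m^2}.$$
Finally, $\mathbb E\Delta_S=f^TB_Sf+\sigma^2\operatorname{tr}B_S$ by (3.1). □

## 4 Lower bounds for approximation by kernel functions with arbitrary centers

For a normalized kernel $H$, inputs $x\in\Omega^m$ and $t>0$, put $\mathbf h_u=(H(u,x_i))_{i=1}^m$ and
$$p_t(u,v)=\mathbf h_u^T(H[x]+tI)^{-1}\mathbf h_v,\qquad q_t=H-p_t .$$
So $q_t$ is the posterior covariance of a Gaussian process with covariance $H$, observed at the inputs with noise of variance $t$. Its Gram matrix is $q_t[x]=tH[x](H[x]+tI)^{-1}$. Therefore
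$$q_t[x]^2\preceq t\,q_t[x],\qquad\operatorname{tr}q_t[x]=tD_H(t). \tag{4.1}$$

We need a kernel $M$ such that $M^2$ is dominated by a fixed multiple of $H$ and has the same diagonal as $q_t$. The obvious choice $M=q_t$ fails, since it squares the small numbers $q_t(u,u)$. We begin with an inequality between numbers.

**Lemma 4.1.** *Let $k\ge2$, $\xi_1,\dots,\xi_k\in[0,\infty]$ and $w=\sum_l\xi_l$. Put $P_l=1/(1+2\xi_l)$, $Q_l=1-P_l$ and $Q'_l=\xi_l/(1+\xi_l)$, with values at $\infty$ defined as limits. Then*
$$\frac w{1+w}\ \ge\ \sum_lQ'_l\prod_{j\ne l}P_j+\frac12\sum_{l<l'}Q_lQ_{l'}\prod_{j\ne l,l'}P_j .$$

**Proof.** By continuity we may assume that all $\xi_l$ are finite. Let $v=\sum_{l<l'}\xi_l\xi_{l'}$, and multiply both sides by $\prod_l(1+2\xi_l)\ge1+2w+4v$. The left side becomes at least $w+\frac{w^2+4vw}{1+w}$. The right side becomes $w+\sum_l\frac{\xi_l^2}{1+\xi_l}+2v$. Now
$$\frac{\xi_l^2}{1+\xi_l}-\frac{\xi_l^2}{1+w}=\frac{\xi_l}{1+\xi_l}\cdot\frac{\xi_l(w-\xi_l)}{1+w}\le\frac{w\,\xi_l(w-\xi_l)}{1+w}.$$
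Since $\sum_l\xi_l^2=w^2-2v$ and $\sum_l\xi_l(w-\xi_l)=2v$, summation gives
$$\sum_l\frac{\xi_l^2}{1+\xi_l}\le\frac{w^2-2v+2vw}{1+w}=\frac{w^2+4vw}{1+w}-2v. \qquad\square$$

**Theorem 4.2.** *Let $\Omega$ be a nonempty set, $H$ a $\beta$-snowflake on $\Omega$, $x\in\Omega^m$ and $t>0$. Then*
$$M=\frac{q_t}{\sqrt{1-p_t}}$$
*is a kernel, and the following hold:*

*(i) $\frac{\beta-1}4M^2\preceq q_{t/2}\preceq H$;*

*(ii) for all $u,v\in\Omega$, $M(u,u)^2=q_t(u,u)>0$ and $M(u,u)M(v,v)M(u,v)^2\le q_t(u,v)^2$;*

*(iii) $M[x]\circ M[x]\preceq tI$.*

**Proof.** It suffices to work on a finite set $Y\subseteq\Omega$ containing the inputs. Write $s=t/2$, $p=p_t$, $q=q_t$ and $q'=q_s$. Choose unit vectors $\phi_u\in\mathbb R^r$, $u\in Y$, with $H(u,v)=\phi_u^T\phi_v$. Choose coordinates so that $\sum_i\phi_{x_i}\phi_{x_i}^T$ is diagonal, with entries $\mu_1,\dots,\mu_r\ge0$, and put $\xi_\alpha=s/\mu_\alpha\in(0,\infty]$.

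Each of $p,q,q'$ has the form $\sum_\alpha\omega_\alpha\phi_u(\alpha)\phi_v(\alpha)$, with multipliers $\omega_\alpha$ equal, respectively, to
$$\frac1{1+2\xi_\alpha},\qquad\frac{2\xi_\alpha}{1+2\xi_\alpha},\qquad\frac{\xi_\alpha}{1+\xi_\alpha}. \tag{4.2}$$
So all three are kernels, $q'\preceq H$, $q(u,u)>0$, and $|p|<1$ everywhere. As $(1-z)^{-1/2}$ has nonnegative Taylor coefficients, $M$ is a kernel.

(i) For $c\in\mathbb R^m$ let $\eta_c=\sum_ic_i\delta_{x_i}$, where $\delta_u$ is the indicator of $\{u\}$. We first show that for all $\eta:Y\to\mathbb R$, all $c$, and all $k\ge2$,
$$H^k\langle\eta-\eta_c\rangle+ks\|c\|^2\ \ge\ \Big(kq'p^{k-1}+\tfrac14k(k-1)q^2p^{k-2}\Big)\langle\eta\rangle . \tag{4.3}$$

For $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_k)\in\{1,\dots,r\}^k$, put
$$U_{\boldsymbol\alpha}=\sum_u\eta(u)\prod_l\phi_u(\alpha_l),\qquad V_{\boldsymbol\alpha}=\sum_ic_i\prod_l\phi_{x_i}(\alpha_l),\qquad w_{\boldsymbol\alpha}=\sum_l\xi_{\alpha_l}.$$
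Then $H^k\langle\eta-\eta_c\rangle=\sum_{\boldsymbol\alpha}(U_{\boldsymbol\alpha}-V_{\boldsymbol\alpha})^2$. If $w_{\boldsymbol\alpha}=\infty$, then some $\mu_{\alpha_l}$ vanishes and so $V_{\boldsymbol\alpha}=0$. In that case we read $w_{\boldsymbol\alpha}V_{\boldsymbol\alpha}^2$ as $0$.

The $m\times m$ matrix $J$ with entries $J_{ij}=\sum_{\mu_\alpha>0}\phi_{x_i}(\alpha)\phi_{x_j}(\alpha)/\mu_\alpha$ is an orthogonal projection. Schur's theorem and the normalization of $H$ give $J\circ H^{k-1}[x]\preceq I\circ H^{k-1}[x]=I$. Consequently
$$\sum_{\boldsymbol\alpha}w_{\boldsymbol\alpha}V_{\boldsymbol\alpha}^2=ks\,c^T\big(J\circ H^{k-1}[x]\big)c\le ks\|c\|^2 .$$
Since $(U-V)^2+wV^2\ge\frac w{1+w}U^2$, the left side of (4.3) is at least $\sum_{\boldsymbol\alpha}\frac{w_{\boldsymbol\alpha}}{1+w_{\boldsymbol\alpha}}U_{\boldsymbol\alpha}^2$.

Apply Lemma 4.1 to each term and sum over $\boldsymbol\alpha$. By (4.2), each of the $k$ products in the first sum of the lemma contributes $(q'p^{k-1})\langle\eta\rangle$. Each of the $\binom k2$ products in the second sum contributes $(q^2p^{k-2})\langle\eta\rangle$. This proves (4.3).

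We now use the snowflake property. Let
$$\chi(z)=z-\frac{1-(1-z)^\beta}\beta=\sum_{k\ge2}\chi_kz^k,\qquad |z|\le1. \tag{4.4}$$
Since $\chi'(z)=1-(1-z)^{\beta-1}$ and $0<\beta-1\le1$, we have $\chi_k\ge0$ and $\sum_kk\chi_k=1$. The hypothesis on $H$ says exactly that $H\succeq\chi(H)$.

Given $\eta$, take $c=(H[x]+sI)^{-1}\sum_u\eta(u)\mathbf h_u$. Then
$$q'\langle\eta\rangle=H\langle\eta-\eta_c\rangle+s\|c\|^2\ \ge\ \sum_{k\ge2}\chi_k\Big(H^k\langle\eta-\eta_c\rangle+ks\|c\|^2\Big).$$
Together with (4.3), this yields
$$q'\ \succeq\ \chi'(p)\,q'+\tfrac14\chi''(p)\,q^2 .$$
As $\chi'(p)$ is a kernel, this inequality can be substituted into itself. For every $L\ge1$ we get
$$q'\ \succeq\ \chi'(p)^Lq'+\tfrac14\chi''(p)\,q^2\sum_{j<L}\chi'(p)^j .$$
Since $|\chi'(p)|\le\chi'(|p|)<1$, we may let $L\to\infty$ to obtain
$$q'\ \succeq\ \frac{\chi''(p)\,q^2}{4(1-\chi'(p))}=\frac{(\beta-1)(1-p)^{\beta-2}\,q^2}{4(1-p)^{\beta-1}}=\frac{\beta-1}4M^2 .$$

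(ii) The first claim follows from $1-p(u,u)=q(u,u)$. The second follows from
$$1-p(u,v)\ge1-\frac{p(u,u)+p(v,v)}2=\frac{q(u,u)+q(v,v)}2\ge M(u,u)M(v,v).$$

(iii) Write $M_{ij}$ and $q_{ij}$ for the entries of $M[x]$ and $q[x]$. By (ii) and (4.1),
$$\sum_jM_{ij}^2M_{jj}\le\frac1{M_{ii}}\sum_jq_{ij}^2\le\frac{t\,q_{ii}}{M_{ii}}=tM_{ii}.$$
So the symmetric nonnegative matrix $(M_{ij}^2)$ maps a positive vector to at most $t$ times itself. Its norm is therefore at most $t$. □

For a matrix $X$, let $d_n(X)$ be its Frobenius distance from the matrices of rank at most $n$. By the Eckart–Young theorem, $d_n(X)^2$ is the sum of the squares of all but the $n$ largest singular values. The next proposition reduces approximation with arbitrary centers to this quantity.

**Proposition 4.3.** *Let $H$, $x$, $t$ and $M$ be as in Theorem 4.2, let $K\succeq aH$ with $a>0$, and for $c\in\mathbb R^m$ put*
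$$\Xi(c)=M[x]^{1/2}\operatorname{diag}(c)\,M[x]^{1/2}.$$
*Then for every positive integer $n$:*

*(i) for every $c\in\mathbb R^m$ and every $g\in\operatorname{span}_nG_K$,*
$$\Big\|g-\sum_ic_iK_{x_i}\Big\|_K^2\ge\frac{a(\beta-1)}4\,d_n(\Xi(c))^2;$$

*(ii) for every $c\in\mathbb R^m$, $\|\Xi(c)\|_F^2\le t\|c\|^2$;*

*(iii) if $\zeta$ is a standard noise and $N=D_H(t)$, then $\mathbb E\,d_n(\Xi(\zeta))^2\ge t\big(N-\sqrt{3nN}\big)$.*

**Proof.** (i) Let $g=\sum_{j\le n}w_jK_{z_j}$. On the finite set of inputs and centers, choose vectors $\psi_u$ with $M(u,v)=\psi_u^T\psi_v$. Then $M^2\langle\eta\rangle=\|\sum_u\eta(u)\psi_u\psi_u^T\|_F^2$. By Theorem 4.2 (i),
$$\Big\|g-\sum_ic_iK_{x_i}\Big\|_K^2\ge\frac{a(\beta-1)}4\Big\|\sum_jw_j\psi_{z_j}\psi_{z_j}^T-\sum_ic_i\psi_{x_i}\psi_{x_i}^T\Big\|_F^2 .$$
The first sum has rank at most $n$. The second has the same nonzero singular values as $\Xi(c)$, because the vectors $\psi_{x_i}$ and the columns of $M[x]^{1/2}$ have the same Gram matrix.

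(ii) We have $\|\Xi(c)\|_F^2=c^T(M[x]\circ M[x])c$, so Theorem 4.2 (iii) applies.

(iii) Let $X=\Xi(\zeta)$. By Theorem 4.2 (ii) and (4.1), $\mathbb E\operatorname{tr}X^2=\sum_iM_{ii}^2=tN$. In the expansion
$$\mathbb E\operatorname{tr}X^4=\sum_{i,j,k,l}\mathbb E(\zeta_i\zeta_j\zeta_k\zeta_l)\,M_{ij}M_{jk}M_{kl}M_{li},$$
only the terms whose indices coincide in pairs survive. Using $M_{ij}^2\le M_{ii}M_{jj}$, Theorem 4.2 (ii) and (4.1), we get
$$\mathbb E\operatorname{tr}X^4\le\sum_{i\ne j}\big(2M_{ii}M_{jj}M_{ij}^2+M_{ij}^4\big)+3\sum_iM_{ii}^4\le3\sum_{i,j}q_t(x_i,x_j)^2\le3t^2N .$$
By the Cauchy–Schwarz inequality, $d_n(X)^2\ge\operatorname{tr}X^2-\sqrt{n\operatorname{tr}X^4}$. Taking expectations and using Jensen's inequality completes the proof. □

Part (i) holds for every coefficient vector. With $c$ from Theorem 3.1 and with (2.2), it gives a lower bound on the global infimum of the nonconvex training problem that can be computed from the observed data in $O(m^3)$ operations.

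## 5 Suboptimal solutions with trained and with selected centers

We can now state the main result.

**Theorem 5.1.** *Let $\Omega$ be a nonempty set, $K$ a rough kernel on $\Omega$ with constant $\rho$, $m$ and $n$ positive integers, and $x\in\Omega^m$. There is a set $S$ of at most $96n$ indices, determined by $K[x]$ and $n$ alone, with the following property. For every $\gamma>0$ and all outputs $y=f+\sigma\varepsilon$ as in (2.3) for which $n\ge n_0$:*

*(i)* $\displaystyle\mathbb E\Delta_S\le\frac{34}\rho\,\mathbb E\Delta_n$;

*(ii)* $\displaystyle\mathbb E\Delta_n\ge\frac\rho{32}\,\frac{\sigma^2}{\gamma m^2}\,\tau(24n)$;

*(iii)* $\displaystyle\mathbb E\Delta_{8n}\le3\,\frac{\sigma^2}{\gamma m^2}\,\tau(n)$;

*(iv) if $\varepsilon$ is Gaussian, then $\Delta_S\le\frac{288}\rho\Delta_n$ with probability at least $1-2e^{-n/4}$.*

*For (ii) it suffices that $n\ge\operatorname{tr}\Theta^2$, whatever $f$ is.*

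**Proof.** We start with (iii). If $\tau(n)=0$, then $g^o\in\operatorname{span}_nG_K$ and there is nothing to prove. Otherwise, Proposition 2.1 (ii) allows us to apply Proposition 3.2 with $t=\tau(n)/n$ and $N=2n$. Since $m\mathcal A\le n\sigma^2$, we obtain (iii).

For the other items, put $N=24n$. If $K[x]$ has rank at most $N$, choose $S$ with $|S|\le N$ and $Q_S=0$. Then $\Delta_S=0$ and $\tau(N)=0$, and the items are trivial.

Otherwise define $t>0$ by $D_K(t)=N$, take $S$ from Proposition 3.2, and put
$$\omega=\frac{\sigma^2t}{\gamma m^2}.$$
By Proposition 3.2 (iii),
$$\mathbb E\Delta_S\le25\,n\,\omega . \tag{5.1}$$

Let $H,a,b,\beta$ be as in (2.1). The matrices $H[x]$ and $K[x]$ have equal rank, so there is $t'>0$ with $D_H(t')=N$. From $K[x]\preceq bH[x]$ we get $D_K(bt')\le N$, and hence $t\le bt'$.

Construct $\Xi$ from $H$ at the level $t'$. With $c=(K[x]+\gamma mI)^{-1}y$, put
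$$Z=\frac{\gamma m}{\sigma\sqrt{t'}}\,d_n(\Xi(c)).$$
By (2.2), Proposition 4.3 (i) and $t'\ge t/b$,
$$\Delta_n\ \ge\ \gamma\inf_{g\in\operatorname{span}_nG_K}\|g-g^o\|_K^2\ \ge\ \frac\rho4\,\omega\,Z^2 . \tag{5.2}$$

To estimate $Z$, we remove $f$ by symmetrization. Let $\tilde\varepsilon$ be an independent copy of $\varepsilon$, and let $\tilde c$ and $\tilde Z$ correspond to it. The vector $\zeta=(\varepsilon-\tilde\varepsilon)/\sqrt2$ is a standard noise, and
$$c-\tilde c=\frac{\sqrt2\,\sigma}{\gamma m}\,(\zeta-\Theta\zeta).$$
Since $d_{2n}(X-X')\le d_n(X)+d_n(X')$, we have
$$4\,\mathbb EZ^2\ge\mathbb E(Z+\tilde Z)^2\ge\frac2{t'}\,\mathbb E\,d_{2n}\big(\Xi(\zeta)-\Xi(\Theta\zeta)\big)^2 .$$
Proposition 4.3 (iii) and (ii) give
$$\mathbb E\,d_{2n}(\Xi(\zeta))^2\ge t'\big(24n-\sqrt{6n\cdot24n}\big)=12nt',\qquad\mathbb E\|\Xi(\Theta\zeta)\|_F^2\le t'\operatorname{tr}\Theta^2\le nt'.$$
The function $d_{2n}$ is $1$-Lipschitz, so the triangle inequality in $L_2$ yields
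$$\mathbb EZ^2\ge\tfrac12(\sqrt{12}-1)^2\,n\ge3n .$$
By (5.2),
$$\mathbb E\Delta_n\ge\tfrac34\,\rho\,n\,\omega . \tag{5.3}$$
This used only $n\ge\operatorname{tr}\Theta^2$. Item (i) follows from (5.1) and (5.3). Item (ii) follows from (5.3), since $\tau(24n)\le24nt$ by Proposition 2.1 (i).

(iv) By Propositions 4.3 (ii) and 3.2 (ii), both $Z$ and $\sqrt{\Delta_S/\omega}$ are $1$-Lipschitz functions of $\varepsilon$. Such a function of a standard Gaussian vector has variance at most $1$, and deviates from its mean by more than $r$ in a given direction with probability at most $e^{-r^2/2}$ [12].

Thus $\mathbb EZ\ge\sqrt{3n-1}\ge\sqrt{2n}$, and $Z\ge\sqrt{n/2}$ outside an event of probability $e^{-n/4}$. By (5.1), $\sqrt{\Delta_S/\omega}\le6\sqrt n$ outside an event of probability $e^{-n/2}$. Outside both events, $\Delta_n\ge\rho n\omega/8$ and $\Delta_S\le36n\omega$. □

By (2.2) and (5.2), the theorem remains true when $\Delta_n$ and $\Delta_S$ are replaced by $\gamma$ times the squared distances of $g^o$ from $\operatorname{span}_nG_K$ and from $V_S$.

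When the eigenvalues decay polynomially, (ii) and (iii) have the same order.

**Corollary 5.2.** *Let $K$ be rough with constant $\rho$, let the outputs satisfy (2.3), and suppose that $A_1mk^{-1-s}\le\lambda_k\le A_2mk^{-1-s}$ for $1\le k\le m$, where $A_1,A_2,s>0$. Then for $8\lceil n_0\rceil\le n\le m/48$,*
$$C_1\frac{\sigma^2}{\gamma m}\,n^{-s}\le\mathbb E\Delta_n\le C_2\frac{\sigma^2}{\gamma m}\,n^{-s},$$
*where $C_1,C_2>0$ depend only on $\rho,A_1,A_2,s$.*

**Proof.** Use (ii) with $\tau(24n)\ge24n\lambda_{48n}$. Use (iii) for $n'=\lfloor n/8\rfloor\ge n/16$, with $\tau(n')\le A_2m(n')^{-s}/s$. □

The theorem also applies to the Bayesian model in which $g^o$ is the posterior mean. There it limits what can be gained for the mean by optimizing inducing points after seeing the outputs.

**Corollary 5.3.** *Let $K$ be rough with constant $\rho$, $x\in\Omega^m$, $y$ a centered Gaussian vector with covariance $K[x]+\sigma^2I$, and $\gamma=\sigma^2/m$. Then items (i)–(iii) of Theorem 5.1 hold for every positive integer $n\ge D_K(\sigma^2)$.*

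**Proof.** Write $y=f+\sigma\varepsilon$, with $f$ independent of $\varepsilon$ and of covariance $K[x]$. Since $\operatorname{tr}\Theta^2\le D_K(\sigma^2)\le n$, the bound (5.3) holds conditionally on $f$. The bound of Proposition 3.2 (iii) is affine in $\mathcal A$, and $\mathbb E\,m\mathcal A=\sigma^2D_K(\sigma^2)\le n\sigma^2$. So (5.1) and (iii) hold after averaging over $f$. □

The tools of Section 4 apply beyond kernel units. For perceptron networks with arbitrary inner weights and random output weights, deleting units and refitting the output weights is, up to absolute constants, as accurate as the best smaller network with new inner weights.

**Corollary 5.4.** *For a unit vector $u\in\mathbb R^d$, let $\vartheta_u(z)=\operatorname{sign}(u^Tz)$, regarded as an element of $L_2$ of the standard Gaussian measure, and let $G$ be the set of all $\vartheta_u$. Let $x_1,\dots,x_m$ be unit vectors, $\varepsilon$ a standard noise, and $g=\sum_i\varepsilon_i\vartheta_{x_i}$. For every $n$ there is a set $S$ of at most $48n$ indices, independent of $\varepsilon$, such that*
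$$\mathbb E\operatorname{dist}\big(g,\operatorname{span}\{\vartheta_{x_i}:i\in S\}\big)^2\le48\;\mathbb E\operatorname{dist}(g,\operatorname{span}_nG)^2 .$$

**Proof.** Put $T(u,v)=u^Tv$ and $\kappa_j=4^{-j}\binom{2j}j$. The kernel $K(u,v)=\langle\vartheta_u,\vartheta_v\rangle$ and an auxiliary kernel $H$ are given by
$$K=\frac2\pi\arcsin T=\frac2\pi\sum_{j\ge0}\frac{\kappa_jT^{2j+1}}{2j+1},\qquad H=1-\frac12\sqrt{1-T^2}=\frac12\sum_{j\ge0}\frac{\kappa_jT^{2j}}{|2j-1|}.$$
Since $1-(1-H)^2=(3+T^2)/4$, the kernel $H$ is a $2$-snowflake. Comparing coefficients gives $K\succeq\frac4{3\pi}HT$ and $KT\preceq\frac8\pi H$.

Let $\eta=\delta_{x_i}-\sum_{j\in S}w_j\delta_{x_j}$. Contracting $\sum_u\eta(u)\,\vartheta_u\otimes u$ with the unit vector $x_i$ gives
$$\Big\|\vartheta_{x_i}-\sum_{j\in S}w_jT(x_i,x_j)\vartheta_{x_j}\Big\|^2\le(KT)\langle\eta\rangle\le\frac8\pi H\langle\eta\rangle .$$
So the left side of the claim is at most $\frac8\pi\operatorname{tr}Q_S$, with $Q_S$ computed for $H$. If $H[x]$ has rank at most $12n$, this can be made zero. Otherwise choose $t$ with $D_H(t)=12n$. Proposition 3.2 then gives $|S|\le48n$ and the bound $96nt/\pi$.

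By Theorem 4.2, $K\succeq\frac1{3\pi}M^2T$. The kernel $M^2T$ is the Frobenius inner product of the rank-one matrices $\psi_u(\psi_u\otimes u)^T$. Hence, as in Proposition 4.3 (i),
$$\operatorname{dist}(g,\operatorname{span}_nG)^2\ge\frac1{3\pi}d_n(X)^2,\qquad X=\sum_i\varepsilon_i\psi_{x_i}(\psi_{x_i}\otimes x_i)^T .$$
We have $\mathbb E\|X\|_F^2=12nt$. The expansion of $\mathbb E\operatorname{tr}\big((XX^T)^2\big)$ is that in Proposition 4.3 (iii), with each term multiplied by values of $T$, which lie in $[-1,1]$. So the same estimate gives $\mathbb E\,d_n(X)^2\ge6nt$. Thus $\mathbb E\operatorname{dist}(g,\operatorname{span}_nG)^2\ge2nt/\pi$. □

Finally, we show that neither roughness nor the restriction on $n$ can be dropped from Theorem 5.1. Let $\Delta^*=\min_{|S|<m}\Delta_S$, where $S$ may now depend on the outputs.

**Proposition 5.5.** *Let $\Omega=\mathbb R^d$, $m=d\ge2$, and let $y$ be a standard Gaussian vector, so that $f=0$.*

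*(i) Let $K(u,v)=1-V(\|u-v\|)$ be a continuous normalized kernel such that $V>0$ on $(0,\infty)$ and $V(r\delta)/V(\delta)\to r^2$ as $\delta\to0$, for every $r>0$. Let $x_i=\delta e_i$ and $\gamma=1$. Then $n_0\le1$ and $\mathbb E\Delta_1/\mathbb E\Delta^*\to0$ as $\delta\to0$.*

*(ii) Let $K(u,v)=\exp(-\|u-v\|)$ and $x_i=e_i$. Then $\mathbb E\Delta_2/\mathbb E\Delta^*\to0$ as $\gamma\to0$.*

**Proof.** (i) We have $n_0=\operatorname{tr}\Theta^2\le\operatorname{tr}K[x]/m=1$. As $\delta\to0$, the coefficient vector $c$ of $g^o$ tends to $c^*=(\mathbf 1\mathbf 1^T+mI)^{-1}y$. Almost surely, all coordinates of $c^*$ and their sum are nonzero.

Put $z=c^*/\sum_ic_i^*$ and $g=(\sum_ic_i)K_{\delta z}$. Let $\eta$ place the masses $c_i$ at the points $e_i$ and the mass $-\sum_ic_i$ at $z$. Its total mass is zero, and its limit $\eta^*$ also has zero first moment. Hence
$$\frac{\|g-g^o\|_K^2}{V(\delta)}=-\sum_{u,v}\eta(u)\eta(v)\frac{V(\delta\|u-v\|)}{V(\delta)}\ \longrightarrow\ 2\Big\|\sum_u\eta^*(u)\,u\Big\|^2=0 .$$
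By (2.2), $\Delta_1\le2\|g-g^o\|_K^2$. Using the center $0$ in place of $\delta z$ shows that $\Delta_1/V(\delta)\le4\|c\|_1^2\le4\|y\|^2$. Dominated convergence gives $\mathbb E\Delta_1=o(V(\delta))$.

For small $\delta$, the least eigenvalue of $K[x]$ is $V(\sqrt2\,\delta)$. So $\Delta^*\ge V(\sqrt2\,\delta)\min_ic_i^2$ by (2.2), and Fatou's lemma gives $\liminf\mathbb E\Delta^*/V(\delta)>0$.

(ii) The value of $\frac e\delta(K_{\delta y}-K_0)$ at $e_i$ tends to $y_i$ as $\delta\to0$. Thus $\Delta_2\to0$ as $\gamma\to0$. Since $\Delta_2\le\|y\|^2/m$, also $\mathbb E\Delta_2\to0$.

On the other hand, $\mathcal E_{\gamma,K}(g^o)\to0$ because $K[x]$ is nonsingular. Almost surely, $y$ lies outside the span of every set of $m-1$ columns of $K[x]$. So $\liminf\Delta^*>0$ almost surely, and Fatou's lemma applies again. □

Part (i) covers the Gaussian kernel and all Matérn kernels of smoothness $\nu\ge1$, for which $V(r)$ is asymptotic to a multiple of $r^2$ or of $r^2\log(1/r)$. For these kernels, one trained center can beat any $d-1$ selected ones by an arbitrarily large factor.

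Combined with Proposition 7.1, this gives exact thresholds. A comparison of the form of Theorem 5.1 (i), with constants independent of the dimension, holds for $\exp(-\|u-v\|^\alpha)$, $0<\alpha\le2$, if and only if $\alpha<2$. It holds for the Matérn kernel if and only if $\nu<1$.

## 6 Discussion

For rough kernels, noisy outputs and $n\ge n_0$, the speed of convergence studied in [11] can be read from the spectrum of the Gram matrix. The expected gap is determined by $\sigma^2\tau(n)/(\gamma m^2)$, up to constant factors in its value and in $n$. The $nd$ additional parameters of a network with trained centers are then worth only constant factors, even when they are optimized globally. A deterministic selection of centers that ignores the outputs attains the same accuracy in polynomial time.

For smooth kernels the situation differs. On a tight cluster of inputs such a kernel is almost affine, and one movable center can reproduce all $d$ first moments of the coefficients. Theorem 4.2 shows that a rough kernel keeps, at every scale, a fixed share of its conditional variance in a component in which each center contributes only rank one.

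The results concern the regularized empirical error and the distance to $g^o$ in the RKHS. They give no lower bound on prediction risk. They also leave room for a large advantage of trained centers when $n<n_0$, and Proposition 5.5 (ii) shows that this advantage can occur. We have not optimized the numerical constants. Nor have we determined whether, for smooth kernels and arbitrary inputs, a number of selected centers of order $nd$ always suffices.

## 7 Appendix

The Matérn kernel of smoothness $\nu>0$ is $\psi_\nu(\|u-v\|)$, where $\psi_\nu(r)=2^{1-\nu}\Gamma(\nu)^{-1}r^\nu\mathsf K_\nu(r)$ and $\mathsf K_\nu$ is the modified Bessel function of the second kind. A change of width amounts to rescaling $\Omega$, so we take the width to be one.

We use two theorems of Schoenberg [18]. Gaussians, and hence their positive mixtures, are kernels on every Hilbert space. If $\Phi$ is a Bernstein function with $\Phi(0)=0$, then $\Phi(\|u-v\|^2)=\|\Lambda u-\Lambda v\|^2$ for some map $\Lambda$ into a Hilbert space.

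**Proposition 7.1.** *Let $\Omega$ be a subset of a real Hilbert space. Then:*

*(i) for $0<\alpha\le1$, $\exp(-\|u-v\|^\alpha)$ is a $2$-snowflake;*

*(ii) for $0<\alpha<2$, $\exp(-\|u-v\|^\alpha)$ is a $\beta$-snowflake, with $\beta>1$ depending only on $\alpha$;*

*(iii) for $0<\nu<1$, the Matérn kernel is a $\beta$-snowflake, with $\beta>1$ depending only on $\nu$;*

*(iv) if $\Omega$ lies in the unit sphere, $0<\nu<1$, and $K(u,v)=\sum_{k\ge0}a_k\langle u,v\rangle^k$ with $0<A_1\le a_k(k+1)^{1+\nu}\le A_2$ for all $k$, then $K$ is rough, with $\rho$ depending only on $\nu$ and $A_2/A_1$.*

**Proof.** (i) The formula
$$e^{-kr}=\frac k{2\sqrt\pi}\int_0^\infty e^{-sr^2}s^{-3/2}e^{-k^2/(4s)}\,ds$$
shows that $1-(1-e^{-r})^2=2e^{-r}-e^{-2r}$ is a positive mixture of Gaussians. This is the case $\alpha=1$. For $\alpha<1$, apply it after writing $\|u-v\|^\alpha=\|\Lambda u-\Lambda v\|$.

(ii) Let $a=\alpha/2$. By the standard description of one-sided stable densities [24, Chapter 2],
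$$e^{-kr^\alpha}=\int_0^\infty e^{-sr^2}\,k\,s^{-1-a}h(ks^{-a})\,ds\qquad(k>0).$$
Here $h$ is entire and positive on $[0,\infty)$, and $\log h(z)\sim-Bz^{1/(1-a)}$ as $z\to+\infty$, for some $B>0$. With $\chi$ from (4.4), the inequality $H\succeq\chi(H)$ therefore follows once we show that
$$\sum_{j\ge1}w_j\,h((j+1)z)\le h(z)\quad\text{for all }z>0,\qquad w_j=(j+1)\chi_{j+1}. \tag{7.1}$$

Put $\theta=\beta-1<1$ and $s_l=\prod_{i=1}^l(1-\theta/i)$. The $w_j$ are the Taylor coefficients of $1-(1-z)^\theta$. So they have sum $1$, $w_j=\theta s_{j-1}/j$, and $\sum_{j>l}w_j=s_l$. From $js_j-(j-1)s_{j-1}=(1-\theta)s_{j-1}$ we also get
$$\sum_{j\le l}jw_j=\frac\theta{1-\theta}\,l\,s_l .$$

By the positivity and the asymptotics of $h$, there is $z_0>0$ such that $h(z')\le h(z)/2$ whenever $z\ge0$ and $z'\ge\max\{z_0,2z\}$. This proves (7.1) for $z\ge z_0$.

For $z<z_0$, let $l=\lfloor z_0/z\rfloor$ and $L=\max_{[0,2z_0]}|h'|\big/\min_{[0,z_0]}h$. The ratio $h((j+1)z)/h(z)$ is at most $1+Lz_0j/l$ for $j\le l$, and at most $1/2$ for $j>l$. Hence
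$$\sum_jw_j\frac{h((j+1)z)}{h(z)}\le1+\Big(\frac{Lz_0\theta}{1-\theta}-\frac12\Big)s_l .$$
This is at most $1$ for $\theta=1/(1+2Lz_0)$, which depends only on $\alpha$.

(iii) We reduce the claim to (ii), using standard properties of Bessel functions [14, Chapter 10]. Since $\mathsf K_\nu$ has no zeros in the closed right half-plane, $\Psi(z)=-\log\psi_\nu(\sqrt z)$ is analytic off $(-\infty,0]$ and extends continuously to the closed upper half-plane. It is positive on $(0,\infty)$. Uniformly in the argument, $\Psi(z)\sim Cz^\nu$ as $z\to0$, with $C>0$, and $\Psi(z)\sim\sqrt z$ as $z\to\infty$.

For $r>0$, $\psi_\nu(ir)$ is a positive multiple of $-Y_\nu(r)-iJ_\nu(r)$. The Wronskian $J_\nu Y_\nu'-J_\nu'Y_\nu=2/(\pi r)$ shows that its argument decreases strictly from $0$. So $\operatorname{Im}\Psi>0$ on the negative axis and, by the Phragmén–Lindelöf principle, in the upper half-plane.

Thus $\arg\Psi$ is a bounded harmonic function there. It vanishes on the positive axis. On the negative axis it is continuous, takes values in $(0,\pi)$, and has limits $\nu\pi$ at $0$ and $\pi/2$ at infinity. By the maximum principle, $0<\arg\Psi<a\pi$ in the upper half-plane, for some $a<1$ depending only on $\nu$.

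So $\Psi^{1/a}$ maps the upper half-plane into itself, is positive on $(0,\infty)$, and vanishes at $0$. Such a function is a Bernstein function [17, Theorem 6.2]. Hence $\psi_\nu(\|u-v\|)=\exp(-\|\Lambda u-\Lambda v\|^{2a})$ for some $\Lambda$, and (ii) applies.

(iv) Let $H(u,v)=1-\big(\frac{1-\langle u,v\rangle}2\big)^\nu$ and $\beta=\min\{2,1/\nu\}$. Both $H$ and $1-(1-H)^\beta$ are power series in $\langle u,v\rangle$ with nonnegative coefficients, so $H$ is a $\beta$-snowflake. The coefficients of $H$ lie between two positive multiples of $(k+1)^{-1-\nu}$. Comparing them with $a_k$ gives (2.1). □

Item (iv), with $\nu=1/2$, includes the neural tangent kernel of a ReLU network with one hidden layer and biases, restricted to the sphere. Appending a constant coordinate to the input in the formula of [4] shows that this kernel is proportional to $2z(\pi-\arccos z)+\sqrt{1-z^2}$, where $z=(1+\langle u,v\rangle)/2$. As a function of $\langle u,v\rangle$, it has positive Taylor coefficients, and its only singularity in the closed unit disc is a square-root singularity at $1$. By Darboux's method, the coefficients are asymptotic to a positive multiple of $k^{-3/2}$.
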